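\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\ord}{ord}

\title{Observation Complexity via a Triangular Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Casalaina-Martin, Frongillo, Morgan,
and Waggoner that eliciting the $k$-norm of a distribution through a single
real report takes $k$ observations. The original proof rests on the
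irreducibility of smooth projective hypersurfaces and on a real
Nullstellensatz. We replace both by one matrix of derivatives, which is
triangular at an explicit point. The argument uses only calculus and linear
algebra. It also proves more: the report need only be continuous, and the link
function may be arbitrary.
\end{abstract}

\section{Introduction}

Minimizing an expected loss recovers a statistic of the underlying
distribution, and the loss is then said to \emph{elicit} that statistic.
Squared error, for example, elicits the mean. Other statistics are more
expensive. To obtain the $k$-norm $\|p\|_k=(\sum_i p_i^k)^{1/k}$ of a
distribution on $n$ outcomes, an ordinary loss needs a report of dimension
$n-1$, enough to describe all of $p$.

\citet{cfmw} showed that one dimension suffices if the loss may look at $k$
independent observations, since $\|p\|_k^k$ is the probability that they all
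agree. Could fewer observations do? Their main lower bound says no:
\begin{quote}
\emph{For $n\ge3$, the $k$-norm cannot be elicited from $k-1$ observations
with a smooth real-valued report and a smooth link function.}
\end{quote}
This result, stated in their Section 4.2, is the purpose of the algebraic
geometry in their paper, and it is the theorem we reprove.

The difficulty is to show that some level set of $\sum_i p_i^k$ satisfies no
polynomial equation of degree below $k$. The original argument, in their
Appendices C and D, takes three steps. First, the level hypersurfaces are
generically nonsingular in complex projective space. Second, a nonsingular
projective hypersurface is irreducible. Third, an irreducible polynomial
divides every polynomial that vanishes on its real zeros near a nonsingular
real point. The first two steps call on standard algebraic geometry. The third
is a real Nullstellensatz, which they derive from Krull dimension and results
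of \citet{bcr}.

Is it necessary to factor anything? In Section~\ref{sec:geometry} we avoid all
three steps. A polynomial that vanishes on a level curve has zero derivatives
along that curve, and these are \emph{linear} conditions on its coefficients.
Their matrix depends polynomially on the base point, so it has full rank
almost everywhere once it has full rank at a single point. That point may be
complex. We take a ``distribution'' whose $k$-norm is zero, and there the
matrix is triangular.

Section~\ref{sec:lower} deduces the lower bound, with the countability of the
rationals taking the place of the smoothness assumptions. Thus
Lemma~\ref{lem:key} and Theorem~\ref{thm:main} make up the entire proof.
Section~\ref{sec:frontier} recovers the accompanying statements on the
elicitation frontier and on general polynomial properties. The two appendices
are not used in the body. They give direct proofs, by standard arguments, of
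the overlap theorem and the Nullstellensatz of \citet{cfmw}.

\subsection{Related work}

Elicitation complexity goes back to \citet{lps}. \citet{fk} developed it for
identifiable reports and determined the one-observation complexity of norms.
The multi-observation model, and the fact that its level sets are zero sets of
polynomials, are due to \citet{cfmw}. Later work treats regression with such
losses \citep{fmmw} and the one-observation complexity of central moments
\citep{jia}. We know of no other published proof of the lower bound above.

Two ingredients come from other areas. Determinants of iterated derivatives
along a vector field are the \emph{extactic} determinants, which originate
with Lagutinskii; ours has the form in Example 5 of \citet{pereira}. The
vanishing orders $i+kj$ at an inflection point of a Fermat curve are familiar
from point counting over finite fields \citep{gv,bc}. Our contribution is to
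combine the two, so that a computation at one complex point controls the real
level sets, and to remove the regularity of the link. No result from these
papers is assumed.

\section{Preliminaries}

We work in the model of \citet{cfmw}. The outcomes are $\Y=\{1,\dots,n\}$, and
$\cP$ is a subset of the probability simplex $\Delta_\Y$. We write
$\omega=(\omega_1,\dots,\omega_m)\sim p^m$ for $m\ge1$ independent draws from
$p$. A \emph{property} is a map from $\cP$ to a Euclidean space. Throughout,
$k\ge2$ is an integer; the $1$-norm is constant.

\begin{definition}[Elicits, identifiable]
Let $\hat\Gamma:\cP\to\cR\subseteq\R^d$. A loss $\ell:\cR\times\Y^m\to\R$
\emph{elicits} $\hat\Gamma$ if $\hat\Gamma(p)$ is the unique minimizer of
$r\mapsto\E_{p^m}\ell(r,\omega)$ for each $p\in\cP$. We call $\hat\Gamma$
\emph{$m$-identifiable} if some $V:\cR\times\Y^m\to\R^d$ satisfies
\[
  \hat\Gamma(p)=r \iff \E_{p^m}V(r,\omega)=0
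  \qquad(p\in\cP,\ r\in\cR).
\]
\end{definition}

For fixed $r$, the expectation
\begin{equation}\label{eq:poly}
  \E_{p^m}V(r,\omega)
  =\sum_{\omega\in\Y^m}V(r,\omega)\,p_{\omega_1}\cdots p_{\omega_m}
\end{equation}
is a polynomial in $p$ of degree at most $m$.

\begin{definition}[$(d,m)$-elicitable]
A property $\Gamma$ is \emph{$(d,m)$-elicitable} if
$\Gamma=\psi\circ\hat\Gamma$ for some \emph{link} $\psi$ and some
$m$-identifiable $\hat\Gamma:\cP\to\cR\subseteq\R^d$ that is elicited by a
loss with $m$ observations. We add the prefix $C^0$ if $\hat\Gamma$ can be
chosen continuous, with no condition on $\psi$. We add the prefix $C^\infty$
if $\hat\Gamma$ can be chosen smooth, with $\psi$ smooth near its image.
\end{definition}

The original lower bound concerns the $C^\infty$ notion, so a lower bound for
the $C^0$ notion implies it. For either notion, the \emph{elicitation
frontier} consists of the achievable pairs $(d,m)$ in which neither coordinate
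can be lowered by one.

\subsection{Illustrative example}

Take $k=3$ and three outcomes with probabilities $x,y,z$. We want to see that
a typical level curve of $x^3+y^3+z^3$ lies on no conic. Allow complex
probabilities, and consider the point
\[
  (x,y,z)=\Bigl(\tfrac12-\tfrac{\sqrt{-3}}6,\ \tfrac12+\tfrac{\sqrt{-3}}6,\ 0\Bigr).
\]
The level curve through it is $x^3+y^3=-z^3$. Along this curve $z$ vanishes to
order $1$, so one linear factor $w$ of $x^3+y^3$ vanishes to order $3$. Every
quadratic polynomial is a combination of
\[
  1,\ z,\ z^2,\ w,\ zw,\ w^2,
  \qquad\text{whose orders are}\qquad 0,\ 1,\ 2,\ 3,\ 4,\ 6.
\]
The orders are distinct, so no nontrivial combination vanishes on the curve.
We next record this calculation in a determinant, which carries it over to
real level curves.

\section{Geometry of the Level Curves}\label{sec:geometry}

Fix a real $s>0$. In the variables $x,y$, put
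\[
  z=s-x-y,\qquad f=x^k+y^k+z^k,\qquad
  D=f_y\,\partial_x-f_x\,\partial_y,
\]
where subscripts denote partial derivatives. The operator $D$ differentiates
along the level curves of $f$. It obeys the product rule, and
\[
  Df=0,\qquad Dz=f_x-f_y=k\,(x^{k-1}-y^{k-1}).
\]

\begin{lemma}\label{lem:key}
There is a nonzero polynomial $W\in\C[x,y]$ with the following property. If
$W(a)\ne0$, and $g$ is a polynomial of degree less than $k$ with
$(D^tg)(a)=0$ for all $t\ge0$, then $g=0$.
\end{lemma}

\begin{proof}
Let $\zeta=\exp(\pi\sqrt{-1}/k)$ and $w=y-\zeta x$. Since $\zeta\ne-1$, the
pair $(z,w)$ is a system of affine coordinates on $\C^2$. Its origin is the
point $q=\frac{s}{1+\zeta}(1,\zeta)$. For a polynomial $h$, let $\ord h$ be
the least $t\ge0$ with $(D^th)(q)\ne0$, or $\infty$ if there is none. By the
Leibniz formula, orders add under multiplication.

We have $z(q)=0$, and $(Dz)(q)\ne0$ because $\zeta^{k-1}\ne1$. So $\ord z=1$.
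Since $f(q)=0$ and $Df=0$, the polynomial $x^k+y^k=f-z^k$ has the same order
as $z^k$, namely $k$. In the product
\[
  x^k+y^k=\prod_{\eta^k=-1}(y-\eta x),
\]
only the factor $w$ vanishes at $q$. So $\ord w=k$.

The monomials $z^iw^j$ with $i+j<k$ are a basis of the polynomials of degree
less than $k$. Their orders $i+kj$ are distinct, because $0\le i<k$. List them
as $b_1,\dots,b_N$, with orders $t_1<\dots<t_N$, and set
\[
  M=\bigl(D^{t_u}b_v\bigr)_{u,v=1}^N,\qquad W=\det M .
\]
The matrix $M(q)$ is lower triangular with nonzero diagonal, so $W(q)\ne0$.
Finally, if $g=\sum_v\lambda_vb_v$ satisfies $(D^tg)(a)=0$ for all $t$, then
$M(a)\lambda=0$. When $W(a)\ne0$, this forces $\lambda=0$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

It remains to find a level arc of the norm on which the report is constant.
Such an arc exists because the real line has room for only countably many
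disjoint intervals of positive length.

\begin{theorem}\label{thm:main}
Let $n\ge3$, let $\cP$ have nonempty interior relative to $\Delta_\Y$, and let
$m<k$. Then $\|p\|_k$ is not a function of any continuous $m$-identifiable
property $\hat\Gamma:\cP\to\R$. In particular, the $k$-norm is neither $C^0$
nor $C^\infty$ $(1,k-1)$-elicitable.
\end{theorem}

\begin{proof}
Suppose $\|p\|_k=\psi(\hat\Gamma(p))$. Take an interior point of $\cP$ with
positive coordinates, freeze $p_4,\dots,p_n$ at their values there, and write
$(p_1,p_2,p_3)=(x,y,s-x-y)$. This identifies an open disc $U\subseteq\R^2$
with a subset of $\cP$. On $U$ we have $\|p\|_k^k=f+\text{const}$, so the
value of $\hat\Gamma$ determines the value of $f$. A nonzero polynomial cannot
vanish on a whole real disc, so after shrinking $U$ we may assume that the
polynomial $W$ of Lemma~\ref{lem:key} has no zero in $U$. As $f$ is a
nonconstant polynomial, $f(U)$ is an interval of positive length.

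For each $c\in f(U)$, choose $a_c\in U$ with $f(a_c)=c$. Let
$\gamma_c:(-\epsilon_c,\epsilon_c)\to U$ solve the differential equation
$\gamma'=(f_y,-f_x)(\gamma)$ with $\gamma(0)=a_c$. By the chain rule, every
polynomial $h$ satisfies
\begin{equation}\label{eq:chain}
  (h\circ\gamma_c)^{(t)}=(D^th)\circ\gamma_c\qquad(t\ge0).
\end{equation}
In particular, $f=c$ along $\gamma_c$. The image of $\hat\Gamma\circ\gamma_c$
is an interval, by continuity. These uncountably many intervals are pairwise
disjoint, since $\hat\Gamma$ determines $f$. Hence one of them contains no
rational number, and so is a single point $r$. Fix the corresponding $c$.

By \eqref{eq:poly}, there is a polynomial $g(x,y)$ of degree at most $m<k$
whose zeros in $U$ are exactly the points where $\hat\Gamma=r$. It vanishes
along $\gamma_c$, so \eqref{eq:chain} gives $(D^tg)(a_c)=0$ for all $t$. By
Lemma~\ref{lem:key}, $g=0$. Thus $\hat\Gamma$ is constant on $U$, and
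therefore so is $f$, a contradiction.
\end{proof}

\section{Elicitation Frontiers and Further Examples}\label{sec:frontier}

\subsection{Norms}

Theorem~\ref{thm:main} is the hard part of the following statement from
Section 5.2 of \citet{cfmw}. We include the easy parts for completeness. The
$k$-observation loss is theirs, and the one-observation bound is due to
\citet{fk}.

\begin{corollary}\label{cor:frontier}
Let $n\ge3$ and $\cP=\Delta_\Y$. The $C^0$ and $C^\infty$ elicitation
frontiers of the $k$-norm both contain $(1,k)$ and $(n-1,1)$.
\end{corollary}

\begin{proof}
For any $T:\Y^m\to\R^d$, the property $\E_{p^m}T$ is elicited by
$\|r-T(\omega)\|_2^2$ and identified by $r-T(\omega)$. Taking
$T=\mathbf 1\{\omega_1=\dots=\omega_k\}$ gives the report $\|p\|_k^k$. Taking
$T=(\mathbf 1\{\omega_1=i\})_{i<n}$ gives the report $(p_1,\dots,p_{n-1})$. In
both cases the link is the $k$th root of a polynomial that is positive on the
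image of the report. So both pairs are smoothly achievable.

Theorem~\ref{thm:main} excludes $(1,k-1)$, and $d=0$ is impossible because the
norm is not constant. Suppose $(n-2,1)$ were achievable, and let $r$ be the
report at the uniform distribution $u$. The $n-1$ linear equations
$\sum_iv_iV(r,i)=0$ and $\sum_iv_i=0$ have a nonzero solution $v\in\R^n$. For
small $\epsilon>0$, the distribution $u+\epsilon v$ then has report $r$, and
hence the same norm as $u$. But $u$ is the unique minimizer of $\sum_ip_i^k$,
by strict convexity and symmetry.
\end{proof}

\begin{remark}
For $k\ge3$, continuity cannot be dropped from Theorem~\ref{thm:main}. As
\citet{fk} note, a bijection $\beta:\Delta_\Y\to\R$ encodes a distribution in
one report. It is elicited by $\|e_{\omega_1}-\beta^{-1}(r)\|_2^2$, where the
$e_i$ are the standard basis vectors. It is also $2$-identifiable, since
\[
  \E_{p^2}\bigl\langle e_{\omega_1}-\beta^{-1}(r),\,
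     e_{\omega_2}-\beta^{-1}(r)\bigr\rangle=\|p-\beta^{-1}(r)\|_2^2 .
\]
With no regularity at all, every property is therefore $(1,2)$-elicitable.
\end{remark}

\subsection{General polynomial properties}

\citet{cfmw} also observe that most polynomial properties of degree $k$ need
$k$ observations. The same determinant shows this.

\begin{corollary}
Let $n$ and $\cP$ be as in Theorem~\ref{thm:main}. Among real polynomials
$F(p_1,\dots,p_{n-1})$ of degree at most $k$, those that are $C^0$
$(1,k-1)$-elicitable lie in the zero set of a nonzero polynomial in the
coefficients of $F$.
\end{corollary}

\begin{proof}
Fix a plane as in the proof of Theorem~\ref{thm:main}, and keep the same $q$,
$b_v$, and $t_u$. Define $D$ and $W$ with $f$ replaced by the restriction of
$F$ to this plane. Then $|W(q)|^2$ is a real polynomial in the coefficients of
$F$, and it is nonzero at $F=\sum_{i=1}^np_i^k$, where
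$p_n=1-\sum_{i<n}p_i$. Whenever $W(q)\ne0$, the conclusion of
Lemma~\ref{lem:key} holds. Also $f$ is then nonconstant, since $D=0$ would
make the second row of $M$ vanish. The proof of Theorem~\ref{thm:main} uses
only these two facts about the polynomial $f$.
\end{proof}

\section{Conclusion and Future Work}

The $k$-norm needs $k$ observations because the numbers $i+kj$ with $i+j<k$
are distinct. The same test applies to any polynomial property for which one
can find a point, real or complex, where the matrix of derivatives has full
rank. Our interval argument is specific to scalar reports, and it does not
address the question of \citet{cfmw} about frontier points with $d\ge2$ and
$m\ge2$.

\appendix

\section{Overlapping Level Sets}

Section 3 of \citet{cfmw} gives an obstruction to eliciting a property without
a link, which they derive from a convex-analytic characterization of losses.
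The usual linearity argument suffices. It goes back to \citet{osband}, whose
work they mention as an alternative route.

\begin{theorem}
Suppose a loss $\ell$ with $m$ observations elicits $\Gamma:\cP\to\R$, and let
$r_1\ne r_2$ be values of $\Gamma$. Then $\{p^m:\Gamma(p)=r_1\}$ and
$\{p^m:\Gamma(p)=r_2\}$ have disjoint convex hulls.
\end{theorem}

\begin{proof}
The linear function $\mu\mapsto\E_\mu[\ell(r_2,\omega)-\ell(r_1,\omega)]$ is
positive on the first set and negative on the second. The same then holds on
their convex hulls.
\end{proof}

\section{The Real Nullstellensatz by Elimination}

Our proof does not need the Nullstellensatz in Appendix D of \citet{cfmw},
which extends Theorem 4.5.1 of \citet{bcr} to open sets. For readers
interested in that statement itself, we note that it follows from the
classical elimination of one variable, with no semialgebraic dimension theory.

Let $\K$ be a real closed field, let $U\subseteq\K^n$ be open, and write
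$\K[x]=\K[x_1,\dots,x_n]$. For $h\in\K[x]$, let $J(h)$ be the ideal of
polynomials that vanish at every zero of $h$ in $U$.

\begin{theorem}
Let $f=f_1^{m_1}\cdots f_r^{m_r}$, where the $f_i$ are pairwise
nonproportional irreducible polynomials and $m_i\ge1$. Then $J(f)=(f)$ if and
only if $m_i=1$ and $J(f_i)=(f_i)$ for all $i$. For irreducible $h$, the
following are equivalent:
\begin{enumerate}
\item[(a)] $J(h)=(h)$;
\item[(b)] $h$ has a zero in $U$ at which its gradient is nonzero;
\item[(c)] $h$ takes both signs on some open ball in $U$;
\item[(d)] $\K[x]/J(h)$ has Krull dimension $n-1$.
\end{enumerate}
When $\K=\R$, they are also equivalent to
\begin{enumerate}
\item[(e)] the zero set of $h$ in $U$ is a smooth hypersurface near one of its
points.
\end{enumerate}
\end{theorem}

\begin{proof}
If $J(f)=(f)$, then $f$ divides $f_1\cdots f_r$, so every $m_i=1$. For
$g\in J(f_i)$, it also divides $gf/f_i$, so $f_i$ divides $g$. The converse
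follows from $J(f)=\bigcap_iJ(f_i)$ and unique factorization.

(a)$\Rightarrow$(b). Some partial derivative of $h$ is nonzero. It has lower
degree than $h$, so it lies outside $(h)=J(h)$.

(b)$\Rightarrow$(c). On a suitable line through the given zero, $h$ has a
simple root, and it changes sign there.

(c)$\Rightarrow$(a). Choose affine coordinates $(x',x_n)$ in which two points
of the ball with opposite signs are $(0,0)$ and $(0,1)$. For all $x'$ in a
small open box, $(x',0)$ and $(x',1)$ still lie in the ball and have opposite
signs. By convexity of the ball and the intermediate value theorem, $h$ has a
zero in $U$ above every point of the box. In particular, $h$ involves $x_n$.
Suppose $g\in J(h)$ is not a multiple of $h$. By Gauss's lemma, $g$ and $h$
are coprime in $\K(x')[x_n]$. Clearing denominators gives $Ag+Bh=R(x')$ for
polynomials $A,B,R$ with $R\ne0$. Then $R$ vanishes on the box, a
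contradiction.

(a)$\Leftrightarrow$(d). The ring $\K[x]/(h)$ is a finitely generated domain
of transcendence degree $n-1$, so it has dimension $n-1$. Its quotient by a
nonzero ideal has smaller dimension, since a chain of primes containing that
ideal can be extended by the zero ideal.

Finally, let $\K=\R$. The implicit function theorem gives
(b)$\Rightarrow$(e). Under (e), after a permutation of the coordinates, the
zero set in $U$ contains a graph over an open box in $x'$. The elimination
above then gives (a).
\end{proof}

\end{document}
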